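# How many Fourier coefficients of the error does circular errors-in-variables regression need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deconvolution estimators for regression on a mismeasured angle require every Fourier coefficient of the measurement error to be nonzero. We show that finitely many nonzero coefficients are enough, even when their values are unknown, and we find how many. We take a real response with an independent regression error of arbitrary unknown law. The design density is smooth and positive. The regression function is smooth, with finitely many critical points and a unique nondegenerate global maximum.

If both functions are analytic, the model is identified up to shifts if and only if the measurement error has at least two nonzero coefficients of positive order. If instead the regression function takes each value at most $p$ times, with $p$ even, the first $p$ coefficients suffice and fewer than $p$ do not. As the concentration $\kappa$ of a von Mises error tends to zero, the sample size needed for a fixed small accuracy, over suitable compact neighbourhoods, has exact order $\kappa^{-4}$ in the first case and $\kappa^{-2p}$ in the second. We also treat predictors recorded in sectors under wrapped normal error and, under further conditions, circular responses.

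## 1 Introduction

Angles such as wind directions are often used as predictors, and they are often recorded inaccurately. An independent measurement error multiplies the $k$th trigonometric moment of the predictor by the $k$th Fourier coefficient $\lambda_k$ of the error. Deconvolution methods undo this by division. Di Marzio et al. (2023) constructed kernel regression estimators of this kind, extending Fan and Truong (1993). Nguyen and Pham Ngoc (2025) obtained adaptive versions, and Woolsey and Huang (2025) studied a circular response with a mismeasured real predictor.

For a circular predictor, these methods need all the $\lambda_k$ to be known and nonzero. In density estimation, Johannes and Schwarz (2013) replace this knowledge by a sample of errors. But the coefficients can be tiny or absent. In the wind example of Di Marzio et al. (2023), which has 183 observations, $\lambda_2\approx0.66$, while the last coefficient used is $\lambda_{10}\approx3\times10^{-5}$. An error density which is a trigonometric polynomial has only finitely many nonzero coefficients. The same authors also observe that estimation breaks down as the concentration of the error approaches zero. This raises two questions: which coefficients does the regression problem really need, and how large must the sample be when they are small?

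On the real line, Schennach and Hu (2013) identify the regression function without knowing the error laws, assuming that their characteristic functions do not vanish. Gassiat et al. (2022) and Capitao-Miniconi et al. (2023) remove this assumption for light-tailed signals. They use the fact that a characteristic function is nonzero on an interval, from which analytic continuation recovers every frequency. No such interval exists on the circle. If only finitely many $\lambda_k$ are nonzero, the measurement is an operator of finite rank, and the law of the observed angle does not determine the design density even when the error law is known.

We prove that the regression function and the design density can nevertheless be identified, with both error laws unknown, and we give the exact number of coefficients required. Besides smoothness, the assumptions are that the regression error is independent of the predictor and that the regression function has a single, nondegenerate highest peak. Two coefficients are needed in the analytic class. In the class of functions taking each value at most $p$ times, $p$ are needed. The same numbers govern the sample size at low concentration.

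Sect. 2 sets out the model. Sect. 3 shows what is impossible even when the error laws are known. The identification theorems are in Sect. 4, and estimation is studied in Sect. 5. Sect. 6 lists what remains open, and the proofs are in the Appendix.

## 2 Some preliminaries

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. We observe independent copies of
$$\Phi=(\Theta+\varepsilon)\bmod 2\pi,\qquad Y=m(\Theta)+\zeta, \tag{1}$$
where $\Theta,\varepsilon,\zeta$ are independent and $\Theta$ has density $f$. This is the circular-linear model of Di Marzio et al. (2023) with constant conditional variance. The laws of $\varepsilon$ and $\zeta$ are arbitrary unless stated otherwise.

Put $\lambda_k=\mathsf E[e^{ik\varepsilon}]$ and $\varphi(s)=\mathsf E[e^{is\zeta}]$. An integer $k\ge1$ is a *harmonic* of $\varepsilon$ if $\lambda_k\ne0$. The law of the observations is determined by
$$c_k(s)=\mathsf E[e^{ik\Phi+isY}]=\lambda_k\,\varphi(s)\,M_k(is),\qquad M_k(z)=\mathsf E[e^{ik\Theta+zm(\Theta)}]. \tag{2}$$
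Each $M_k$ is entire.

We call the pair $(m,f)$ *regular* if

1. $m\in C^5(\mathbb T)$ has finitely many critical points, and $f\in C^2(\mathbb T)$ is positive;
2. $m$ attains its global maximum at a single point $\theta^*$, called the *peak*, and $m''(\theta^*)<0$.

The *crossing number* of $m$ is the largest number of solutions of an equation $m(\theta)=y$. The number of solutions at a critical value is the average of the numbers just above and just below it. So the crossing number is attained at a noncritical value, and it is even. It equals 2 when $m$ is unimodal.

Let $\mathcal A$ be the class of regular pairs with $m$ and $f$ real analytic. For even $p\geq2$, let $\mathcal C_p$ be the class of regular pairs with crossing number at most $p$.

Two models *agree up to shifts* if one is obtained from the other by moving a constant from $\varepsilon$ to $\Theta$, with the corresponding rotation of $m$, and a constant from $\zeta$ to $m$. Both constants vanish under the usual conventions $\lambda_1>0$ and $\mathsf E[\zeta]=0$. Objects belonging to a second model carry a tilde.

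For a regular pair, set $U=m(\theta^*)-m$. For all but finitely many $u>0$, and for continuous $P$, define
$$\mu_u=\sum_{U(\theta)=u}\frac{f(\theta)}{|U'(\theta)|}\,\delta_\theta,\qquad \nu_P(u)=\int P\,d\mu_u .$$
For $P=1$ we write $\nu$, which is the density of $U(\Theta)$. We also use the *tilted means*
$$\langle P\rangle_t=\frac{\int Pe^{-tU}f\,d\theta}{\int e^{-tU}f\,d\theta}=\frac{\int_0^\infty e^{-tu}\nu_P(u)\,du}{\int_0^\infty e^{-tu}\nu(u)\,du},\qquad t>0. \tag{3}$$

Finally, a *Chebyshev space of order $p$* is a $(2p+1)$-dimensional space of real $C^\infty$ functions on $\mathbb T$ which contains the constants, and whose nonzero members have at most $2p$ zeros, counted with multiplicity (Karlin and Studden 1966). In such a space, every Hermite interpolation problem with at most $2p+1$ conditions has a solution. The trigonometric polynomials of degree at most $p$ are an example.

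## 3 The case of known error laws

If both error laws are known, (2) determines the $k$th trigonometric moment of almost every $\mu_u$, for each harmonic $k$. A positive measure with at most $p$ atoms is determined by its moments of orders $0,\dots,p$ (Carathéodory 1911). So the harmonics $1,\dots,p$ identify $\mathcal C_p$. The next result shows that this count cannot be lowered, and gives a corresponding bound for $\mathcal A$.

**Result 1** *In each case below there is a family of regular pairs $(m_\gamma,f_\gamma)$, defined for small $|\gamma|$, with a common peak and maximum value, such that $m_\gamma\ne m_0$ for $\gamma\ne0$ and $\nu_P$ does not depend on $\gamma$ for any $P\in\mathcal W$.*

*(i) $\mathcal W$ is a Chebyshev space of order $p-1$, and $(m_0,f_0)$ is any $C^\infty$ regular pair with crossing number $p$. The family lies in $\mathcal C_p$ and is continuous in $C^\infty$.*

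*(ii) $\mathcal W$ is spanned by $1$ and the sines and cosines of any $p-1$ prescribed orders. The family lies in $\mathcal C_p$.*

*(iii) $\mathcal W$ is spanned by $1,\cos k\theta,\sin k\theta$, for any $k\ge1$, and $(m_0,f_0)=(\cos,1/2\pi)$. The family lies in $\mathcal A$ and is jointly analytic in $(\gamma,\theta)$.*

*Proof* See Appendix. □

If the sines and cosines of all harmonics of $\varepsilon$ belong to $\mathcal W$, then by (2) the whole family produces the same observations. Thus fewer than $p$ harmonics never identify $\mathcal C_p$, and fewer than two never identify $\mathcal A$.

## 4 The case of unknown error laws

When the law of $\zeta$ is unknown, the level sets of $m$ are mixed in an unknown way, and Carathéodory's theorem no longer applies. Even so, no additional harmonic is needed.

### 4.1 Linear response

**Result 2** *Suppose that two models (1), with regular pairs and arbitrary error laws, give the same law of $(\Phi,Y)$. Then $\theta^*+\varepsilon$ and $\tilde\theta^*+\tilde\varepsilon$ have the same law. Moreover:*

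*(i) If $\varepsilon$ has at least two harmonics, then $U(\theta^*+\theta)=\tilde U(\tilde\theta^*+\theta)$ for all small $|\theta|$.*

*(ii) If $\varepsilon$ has at least two harmonics and both pairs belong to $\mathcal A$, the models agree up to shifts.*

*(iii) If $\lambda_1,\dots,\lambda_p$ are nonzero and both pairs belong to $\mathcal C_p$, the models agree up to shifts.*

*Proof* See Appendix. □

Results 1(iii) and 2(ii) give a complete classification. The class $\mathcal A$ is identified under every measurement error law except those with density
$$\frac1{2\pi}\{1+2r\cos k(\theta-\theta_0)\},\qquad 0\le r\le\tfrac12,\quad k\ge1,$$
which are the uniform law and the $k$-fold cardioids.

The proof first removes $\varphi$ by taking ratios in (2) and continuing analytically, a step taken from Gassiat et al. (2022). What remains is to recover two functions from finitely many tilted means. For this we test each level set against a nonnegative function vanishing on it. That device is classical for finite mixtures (Lindsay 1989). Here it leads to two opposite Volterra inequalities, which are singular at the peak.

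**Remark 1** The function $1+2\cos(\theta+3\sin\theta)$, used in the simulations of Di Marzio et al. (2023), has a unique nondegenerate maximum and crossing number 6. With their von Mises design, it is identified within $\mathcal A$ by any two harmonics. Within $\mathcal C_6$ it is identified by the first six, and not by the first five.

**Remark 2** Uniqueness of the peak cannot simply be dropped from (iii). Let $v$ be a sum of four smooth unimodal bumps of different heights, supported on the arcs $[j\pi/2,\,j\pi/2+\pi/4]$. Take a uniform design and
$$m=v+v(\cdot-\pi/4),\qquad \tilde m=v+v(\cdot-3\pi/4).$$
In each sum the two terms have non-overlapping supports. Hence $\tilde M_k=(1-x+x^2)M_k$ with $x=e^{ik\pi/4}$, and this factor never vanishes. If the $\tilde\lambda_k$, $k\ne0$, are positive and sufficiently small, then both $\tilde\lambda_k$ and $\lambda_k=(1-x+x^2)\tilde\lambda_k$ define error densities. The two models then give the same observations, although the two highest peaks are $\pi/4$ apart in one and $3\pi/4$ apart in the other.

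### 4.2 Circular response

Now let $m$ map $\mathbb T$ to $\mathbb T$, and replace $Y$ by $\Delta=(m(\Theta)+\zeta)\bmod2\pi$.

**Result 3** *Consider two models with independent $\Theta,\varepsilon,\zeta$, in each of which*

*(i) $m$ and $f$ are analytic, $f>0$, and $\zeta$ has no vanishing Fourier coefficient;*

*(ii) $m$ has critical points, all are nondegenerate, and the values of $m$ at two of them never differ by a rational multiple of $\pi$.*

*If the models give the same law of $(\Phi,\Delta)$ and $\varepsilon$ has at least two harmonics, then $m$, $f$ and the law of $\varepsilon$ agree up to shifts.*

*Proof* See Appendix. □

Result 1(iii), with the response reduced modulo $2\pi$, shows that two harmonics are again necessary.

### 4.3 Grouped predictor

Wind directions are often reported as compass points. Return to model (1), divide $\mathbb T$ into $q$ known arcs of positive length, and suppose that we see only $Y$ and the arc containing $\Phi$.

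**Result 4** *Let $\varepsilon$ be wrapped normal with zero mean direction and unknown positive variance, and let $\zeta$ have an arbitrary unknown law. Up to a constant moved between $m$ and $\zeta$, the model is identified within $\mathcal A$ if $q\ge5$, and within $\mathcal C_p$ if $q\ge2p+1$. If $q\le2p-1$, then $m$ is not identified within $\mathcal C_p$, even when both error laws are known.*

*Proof* See Appendix. □

**Remark 3** An eight-point compass therefore identifies every regular unimodal pair within $\mathcal C_2$. The measurement error is essential here. Without it, $\Theta$ could be reparametrized inside an arc with no effect on the data, and one would be left with bounds, as in Manski and Tamer (2002).

## 5 Estimation at low concentration

Let $\mathcal K$ be a set of pairs which is compact for the uniform norm. We assume either that $\mathcal K\subset\mathcal C_p$, or that $\mathcal K\subset\mathcal A$, in which case we put $p=2$. Fix $B>0$, and let $\mathcal M$ consist of the models with
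$$(m,f)\in\mathcal K,\qquad\lambda_1>0,\qquad\mathsf E[\zeta]=0,\qquad\mathsf{Var}[\zeta]\le B.$$
Define a discrepancy between two laws of $(\Phi,Y)$ by
$$D^2=(\mathsf E[Y]-\mathsf E[\tilde Y])^2+\sum_{k=0}^p\int_{-1}^1|c_k(s)-\tilde c_k(s)|^2\,ds .$$
Fix a $D$-dense sequence in $\mathcal M$. Select its first member whose discrepancy from the empirical law of the $n$ observations is within $n^{-1/2}$ of the infimum, and let $\hat m$ be its regression function. This estimator uses neither error law. Write $\rho_p=\min_{1\le k\le p}|\lambda_k|$.

**Result 5** *(i) For every $\delta>0$ there is $C=C(\mathcal K,B,\delta)$ such that, throughout $\mathcal M$,*
$$\mathsf P(\|\hat m-m\|_\infty>\delta)\le\frac{C}{n\rho_p^2}.$$

*(ii) Suppose that $\mathcal K=\{(m_\beta,f_\beta)\}\subset\mathcal A$, where $\beta$ ranges over a compact convex subset of $\mathbb R^d$. Suppose that the parametrization is jointly analytic in $(\beta,\theta)$ and injective, with injective differential. Then the fitted parameter satisfies $\mathsf E[|\hat\beta-\beta|^2]\le C/(n\rho_2^2)$ throughout $\mathcal M$, with $C=C(\mathcal K,B)$.*

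*Proof* See Appendix. □

For the converse we use two compact neighbourhoods.

- Fix a $C^\infty$ regular pair with crossing number $p$, nondegenerate critical points and distinct critical values. Let $\mathcal K_p$ be the uniform closure of a $C^6$ ball of pairs around it.
- Let $\mathcal K_{\mathcal A}$ be a closed ball of pairs around $(\cos,1/2\pi)$, in the uniform norm of functions holomorphic on $|\operatorname{Im}\theta|<1$.

The radii are taken small enough that $\mathcal K_p\subset\mathcal C_p$ and $\mathcal K_{\mathcal A}\subset\mathcal A$.

**Result 6** *Let $\mathcal K=\mathcal K_p$, or let $\mathcal K=\mathcal K_{\mathcal A}$ and $p=2$. There is $\delta_0>0$ such that, for any known error laws with $\sum_{k\ge1}|\lambda_k|\le1/4$ and any estimator $\bar m$,*
$$\sup_{\mathcal K}\mathsf P(\|\bar m-m\|_\infty>\delta_0)\ge\frac14\exp\Big(-16n\sum_{k\ge p}|\lambda_k|^2\Big).$$

*Proof* See Appendix. □

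For the three families in the table, $\sum_{k\ge p}\lambda_k^2\sim\lambda_p^2=\rho_p^2$ as the concentration tends to zero. In that limit, uniformly consistent estimation over these neighbourhoods is therefore possible if and only if $n\lambda_p^2\to\infty$. This holds whether or not the error laws are known. The sample size needed for a fixed small accuracy and error probability has the following exact order.

| Error law | $\lambda_k$ | Over $\mathcal K_{\mathcal A}$ | Over $\mathcal K_p$ |
|---|---|---|---|
| von Mises | $I_k(\kappa)/I_0(\kappa)$ | $\kappa^{-4}$ | $\kappa^{-2p}$ |
| wrapped Cauchy | $r^k$ | $r^{-4}$ | $r^{-2p}$ |
| wrapped normal | $r^{k^2}$ | $r^{-8}$ | $r^{-2p^2}$ |

**Remark 4** The principle that the first identifying moment determines the sample size at high noise is familiar from multi-reference alignment (Perry et al. 2019). Here the unknown is infinite-dimensional, and over $\mathcal K_p$ the order of that moment is the crossing number.

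## 6 Discussion

With an independent regression error and a unique nondegenerate peak, the number of harmonics required depends on the class of regression functions, and not on the accuracy sought or on knowledge of the error laws.

Several questions remain open. We have not determined how the constant in Result 5(i) depends on $\delta$, so we give no nonparametric rate of convergence. The estimator is a theoretical construction, and we make no claim about its computation. For circular responses with unknown errors, we have not treated nonanalytic maps or maps without critical points. We have also not treated heteroscedastic errors, or the case $q=2p$ of Result 4.

## Appendix A

**Proof of Result 1.** (i) Choose a noncritical value $y_0$ of $m_0$ with $p$ preimages. For $y$ near $y_0$, call the preimages $\theta_j(y)$, and let $a_j(y)=f_0(\theta_j(y))/|m_0'(\theta_j(y))|$. Let $\Psi$ send $(a,\theta)\in\mathbb R^{2p}$ to the functional $P\mapsto\sum_ja_jP(\theta_j)$ on $\mathcal W$.

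A function $P\in\mathcal W$ which annihilates the range of $d\Psi$ has $p$ double zeros, so it is zero. Hence $d\Psi$ has constant rank $2p-1$, and near $(a(y_0),\theta(y_0))$ its kernel contains a smooth nonvanishing vector field. The $\theta$-component of this field is nonzero, because evaluations at $p$ distinct points are linearly independent on $\mathcal W$.

Let $\chi$ be a smooth function with small support and $\chi(y_0)=1$. Move $(a(y),\theta(y))$ along the field for time $\gamma\chi(y)$, and call the result $(a^\gamma(y),\theta^\gamma(y))$. For small $\gamma$, each $\theta_j^\gamma$ is a diffeomorphism onto the same arc as $\theta_j$. On these arcs define
$$m_\gamma(\theta_j^\gamma(y))=y,\qquad f_\gamma(\theta_j^\gamma(y))=a_j^\gamma(y)/|\partial_y\theta_j^\gamma(y)|,$$
and keep $(m_0,f_0)$ elsewhere. The critical points and the sizes of the level sets are unchanged. The flow preserves $\Psi$, so it preserves $\nu_P$ for $P\in\mathcal W$. Taking $P=1$ shows that $f_\gamma$ is a density. Finally $m_\gamma\neq m_0$, because $\theta^\gamma(y_0)\ne\theta(y_0)$.

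(ii) By analyticity, we can choose distinct points $\theta_j$ and positive weights $a_j$ at which $d\Psi$ has its maximal rank and the $p$ evaluations are independent. The rank is then locally constant and less than $2p$. Take a $C^\infty$ regular pair with crossing number $p$ which has this configuration at a noncritical level, and argue as in (i).

(iii) For $x\in\mathbb T$ put
$$R=(1+\gamma^2\sin^2x\cos^2x)^{1/2},\qquad\alpha=\arcsin(\gamma\sin^2x),\qquad\ell=\sin x\,(R+\gamma\sin x\cos x),$$
$$z=\cos x+ie^{i\alpha}\ell,\qquad g=1-\gamma\sin x\cos x/R .$$
Then $|z|^2=\cos^2x+\ell(\ell-2\gamma\sin^2x\cos x)=1$. So $z=e^{ih}$, where $h(x)=x+\gamma\sin^2x+O(\gamma^2)$ is an analytic diffeomorphism for small $\gamma$. The functions $g-1$ and $g\ell=\sin x/R$ are odd, and $\alpha$ is even. Therefore
$$g(x)+g(-x)=2,\qquad g(x)z(x)+g(-x)z(-x)=2\cos x .$$
Let $X$ have density $g(kx)/2\pi$, put $\Theta=h(kX)/k$, and define $m_\gamma(\Theta)=\cos X$. The two identities show that the law of $\cos X$ and the function $\mathsf E[e^{ik\Theta}\mid\cos X]=\cos kX$ do not depend on $\gamma$. The peak is at $0$ and has height $1$. For $\gamma\ne0$ the map $h$ is not the identity, so $m_\gamma\ne m_0$. □

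The remaining proofs use four lemmas.

**Lemma 1** *Take two regular pairs, characteristic functions $\varphi,\tilde\varphi$, and continuous complex functions $P,\tilde P$. Suppose that, for $s$ near $0$,*
$$\varphi(s)\,\mathsf E[P(\Theta)e^{ism(\Theta)}]=\tilde\varphi(s)\,\mathsf E[\tilde P(\tilde\Theta)e^{is\tilde m(\tilde\Theta)}],$$
*and that the same holds with $P$ and $\tilde P$ replaced by $1$. Then $\langle P\rangle_t=\langle\tilde P\rangle_t^\sim$ for all $t>0$, and $P(\theta^*)=\tilde P(\tilde\theta^*)$.*

*Proof* Cross-multiply the two identities and cancel $\varphi\tilde\varphi$, which is nonzero near $0$. This gives
$$\mathsf E[P(\Theta)e^{zm(\Theta)}]\,\tilde M_0(z)=\mathsf E[\tilde P(\tilde\Theta)e^{z\tilde m(\tilde\Theta)}]\,M_0(z)$$
for small imaginary $z$. Both sides are entire, so the identity holds at $z=t$, which is the first claim. As $t\to\infty$ the tilted laws concentrate at the peaks, which gives the second. □

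**Lemma 2** *Take two regular pairs with peaks at $0$. Let $\mathcal V$ be a finite-dimensional space of real $C^\infty$ functions which contains $1$ and functions $e_j(\theta)=\theta^j+O(\theta^5)$, $j=1,\dots,4$. Suppose that $\langle P\rangle_t=\langle P\rangle_t^\sim$ for all $P\in\mathcal V$ and $t>0$. Then, near $0$, $\tilde U=U$ and $\tilde f/f$ is constant.*

*Proof* Write $U(\theta)=\theta^2/b+O(\theta^3)$. By Laplace's method $t\langle e_2\rangle_t\to b/2$, so $\tilde b=b$. Multiply $\tilde f$ by a constant so that $\tilde f(0)=f(0)$. This does not change the tilted means. Put $w=\tilde\nu-\nu$, and let $*$ denote convolution on $[0,\infty)$.

*Step 1: a kernel representation.* Near $0$ there is a $C^3$ change of variable $\theta=\theta(x)$ with $U=x^2$ and $\theta'(0)=\sqrt b$. Since the peak is unique, there is $u_0>0$ such that, on $(0,u_0]$,
$$\nu_P(u)=u^{-1/2}g_P(u),\qquad g_P(x^2)=\tfrac12\{G_P(x)+G_P(-x)\},$$
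where $G_P(x)=(Pf)(\theta(x))\,\theta'(x)$. As $G_P$ is $C^2$, the function $g_P$ is $C^1$ on $[0,u_0]$. We drop the subscript when $P=1$. Since $g(0)=f(0)\sqrt b=\tilde g(0)$, we have $w(u)=O(u^{1/2})$.

The function
$$h_P(u)=(u^{-1/2}*\nu_P)(u)=\int_0^1\frac{g_P(ur)}{\sqrt{r(1-r)}}\,dr$$
is $C^1$, with $h(0)=\pi g(0)>0$ and $h_P(0)=P(0)h(0)$. The Volterra equation
$$h(0)K_P+h'*K_P=h_P'-P(0)h' \tag{4}$$
has a unique continuous solution $K_P$ on $[0,u_0]$, and it is linear in $P$. Integrating (4) gives $h*K_P=h_P-P(0)h$. Convolution with $u^{-1/2}$ is injective, so
$$\nu_P=P(0)\nu+K_P*\nu\quad\text{on }(0,u_0]. \tag{5}$$

We have $G_{e_j}(x)=x^jH_j(x)$, where $H_j$ is $C^2$ and $H_j(0)=b^{j/2}g(0)$. Hence
$$g_{e_2}'(0)=bg(0),\qquad g_{e_3}'(0)=0,\qquad g_{e_4}'(u)=2b^2g(0)u+o(u).$$
The integrals of $r$ and $r^2$ against $\{r(1-r)\}^{-1/2}$ are $\pi/2$ and $3\pi/8$. So (4) gives $K_1=0$ and, as $r\to0$,
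$$K_{e_1}(r)=O(1),\quad K_{e_2}(r)=\tfrac b2+o(1),\quad K_{e_3}(r)=o(1),\quad K_{e_4}(r)=\tfrac34b^2r+o(r). \tag{6}$$

*Step 2: comparison of the two models.* By (3) and uniqueness of Laplace transforms, $\tilde\nu_P*\nu=\nu_P*\tilde\nu$. Equivalently,
$$(\tilde\nu_P-\nu_P)*\nu=\nu_P*w.$$
Suppose that $w=0$ almost everywhere on $(0,v)$, for some $v\ge0$. On $(0,v+u_0)$ the right side then involves only the values of $\nu_P$ on $(0,u_0)$. By (5) it equals $\{P(0)w+K_P*w\}*\nu$ there, with $K_P$ extended by zero.

Since $0$ lies in the support of $\nu$, Titchmarsh's (1926) convolution theorem says that convolution with $\nu$ is injective on $L^1(0,T)$ for every $T$. Thus, for almost every $u<v+u_0$,
$$\tilde\nu_P(u)-\nu_P(u)=P(0)w(u)+\int_0^uK_P(u-r)w(r)\,dr. \tag{7}$$
As $\mathcal V$ is finite-dimensional, one null set serves for all $P\in\mathcal V$. We may therefore let $P$ depend on $u$.

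*Step 3: two inequalities.* For small $u$, use the variable $z=\theta/\sqrt{bu}$. Each of the sets $\{U=u\}$ and $\{\tilde U=u\}$ consists of two points $z=\pm1+O(\sqrt u)$. Also $(bu)^{-j/2}e_j=z^j+O(\sqrt u)$ in $C^2[-2,2]$.

Hermite interpolation by cubics at $\pm1$ is nonsingular. By perturbation, there is a function $P_u=e_4+\sum_{j=1}^3\alpha_je_j+\alpha_0$ with double zeros on $\{U=u\}$ such that
$$(bu)^{-2}P_u=(z^2-1)^2+O(\sqrt u)\quad\text{in }C^2[-2,2],$$
$$\alpha_3=O(u),\quad\alpha_2=-2bu+o(u),\quad\alpha_1=O(u^2),\quad\alpha_0=b^2u^2(1+o(1)).$$
For small $u$, the function $P_u$ is positive on $|z|\le2$ apart from its two zeros. Hence $\nu_{P_u}(u)=0\le\tilde\nu_{P_u}(u)$. By (6), uniformly for $0\le r\le u$,
$$K_{P_u}(r)=-b^2u+\tfrac34b^2r+o(u).$$
Define
$$Lw(u)=w(u)-\frac1u\int_0^uw(r)\,dr+\frac3{4u^2}\int_0^u(u-r)w(r)\,dr .$$
Apply (7) with $v=0$ and $P=P_u$, and divide by $\alpha_0$. This gives $Lw(u)\ge-o(1)\sup_{(0,u]}|w|$.

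Now make the same construction on $\{\tilde U=u\}$. The coefficients satisfy the same estimates, and the left side of (7) is nonpositive. This gives the opposite bound. So, with $S=\sup_{(0,\delta]}|w|<\infty$,
$$|Lw|\le\eta S\ \text{ on }(0,\delta],\qquad\text{where }\eta\to0\text{ as }\delta\to0 .$$

*Step 4: conclusion.* Let $F(u)=u^{-1/2}\int_0^u(u-r)w(r)\,dr$. Then $F(0)=F'(0)=0$ and $Lw=u^{1/2}F''$. Integrating twice,
$$|F''|\le\eta Su^{-1/2},\qquad|F'|\le2\eta Su^{1/2},\qquad|F|\le\tfrac43\eta Su^{3/2}.$$
Since $w=(u^{1/2}F)''=u^{1/2}F''+u^{-1/2}F'-\frac14u^{-3/2}F$, we obtain $S\le4\eta S$. Hence $w=0$ on some interval $(0,\delta)$.

By (7), $\tilde\nu_P=\nu_P$ on that interval. Taking $P=P_u$ shows that the two level sets coincide, so $\tilde U=U$ near $0$. Taking $P=1$ and $P=e_1$ shows that the weights coincide, so the rescaled $\tilde f$ equals $f$ near $0$. □

**Lemma 3** *Take two pairs in $\mathcal C_p$ with peaks at $0$. If their tilted means agree on a Chebyshev space $\mathcal V$ of order $p$, then $\tilde U=U$ and $\tilde f=f$.*

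*Proof* Since $p\ge2$, Hermite interpolation at $0$ provides $e_1,\dots,e_4\in\mathcal V$. We keep the notation and rescaling of Lemma 2. Let $v>0$ be the supremum of the numbers $v'$ such that $w=0$ almost everywhere on $(0,v')$, and suppose that $v<\infty$. The compact set $E=\{U\ge v\}\cup\{\tilde U\ge v\}\cup\{\pi\}$ does not contain $0$.

Take any $p$ points of $E$, with repetitions allowed. By counting dimensions, some $P\in\mathcal V$ with $\|P\|_\infty=1$ vanishes at each point to twice the number of its occurrences. These account for all the permitted zeros. So $P$ does not change sign, and we may take $P\ge0$.

Moreover $P(0)\ge c$, for a constant $c>0$ independent of the points. Otherwise a limit of such functions would have norm one, $2p$ zeros in $E$ counted with multiplicity, and another zero at $0$.

For $v<u<v+u_0$, complete $\{U=u\}$ to $p$ points with copies of $\pi$, and use the corresponding $P$ in (7). The left side is nonnegative. Doing the same with $\{\tilde U=u\}$ makes it nonpositive. The kernels $K_P$ are uniformly bounded for $\|P\|_\infty=1$, so
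$$|w(u)|\le C\int_v^u|w(r)|\,dr\qquad\text{for almost every }u\in(v,v+u_0).$$
Gronwall's inequality gives $w=0$ on this interval, contradicting the definition of $v$.

Thus $w=0$ almost everywhere. In particular the total masses agree, so the rescaling constant was $1$. By (7), $\mu_u$ and $\tilde\mu_u$ agree on $\mathcal V$ for almost every $u$. Together they have at most $2p$ atoms, at which $\mathcal V$ interpolates arbitrary values. Hence $\mu_u=\tilde\mu_u$. It follows that $(\Theta,U(\Theta))$ and $(\tilde\Theta,\tilde U(\tilde\Theta))$ have the same law, which proves the claim. □

**Lemma 4** *Let $Z$ be standard normal and $Q(z)=az^{N+2}+a'z^N$, where $N\ge0$, and $a'=0$ if $N=0$. If $Q(Z)$ is uncorrelated with $Z,Z^2,Z^3,Z^4$, then $Q=0$.*

*Proof* The case $N=0$ is immediate. For $N\geq1$, orthogonality to the Hermite polynomials of degrees $1$ to $4$ gives $\mathsf E[Q^{(j)}(Z)]=0$ for $j=1,\dots,4$. Take $j\in\{1,2\}$ with the parity of $N$, and write $Q^{(j)}=dz^{r+2}+d'z^r$, where $r=N-j$ is even. Then $\mathsf E[Q^{(j)}]=0$ and
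$$\mathsf E[Z^2Q^{(j)}]=\mathsf E[Q^{(j)}]+\mathsf E[Q^{(j+2)}]=0.$$
These equations read $d(r+1)+d'=0$ and $d(r+3)+d'=0$. So $d=d'=0$, and hence $a=a'=0$. □

**Proof of Result 2.** Apply Lemma 1 with $P=\lambda_ke^{ik\theta}$ and $\tilde P=\tilde\lambda_ke^{ik\theta}$. It gives $\lambda_ke^{ik\theta^*}=\tilde\lambda_ke^{ik\tilde\theta^*}$ for every $k$, which is the first assertion.

Shift both models so that the peaks are at $0$ and have height $0$. Then $\tilde\lambda_k=\lambda_k$, and the tilted means of $\cos k\theta$ and $\sin k\theta$ agree for every harmonic $k$.

Given two harmonics $k_1\ne k_2$, the derivatives of orders $0,\dots,4$ at $0$ of $1,e^{\pm ik_1\theta},e^{\pm ik_2\theta}$ form a nonsingular Vandermonde matrix. So Lemma 2 applies, and gives (i). In case (ii), analytic continuation and normalization give $(\tilde m,\tilde f)=(m,f)$. In case (iii), Lemma 3 gives the same conclusion.

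Finally, $\varphi(s)M_0(is)=\tilde\varphi(s)M_0(is)$ for all $s$, and the zeros of $M_0$ are isolated. Hence $\tilde\varphi=\varphi$. □

**Proof of Result 3.** Let $M(k,l)=\int e^{ik\theta+ilm(\theta)}f(\theta)\,d\theta$. Cross-multiplying the observed trigonometric moments and cancelling those of the regression errors gives, for all integers $k,l$,
$$\lambda_kM(k,l)\tilde M(0,l)=\tilde\lambda_k\tilde M(k,l)M(0,l). \tag{8}$$
Let $\theta_j$ be the critical points of $m$, and $y_j=m(\theta_j)$. By stationary phase (Hörmander 1990, Sect. 7.7), as $l\to\infty$,
$$M(k,l)\sim l^{-1/2}\sum_je^{ily_j}S_{j,k}(l).$$
Here $S_{j,k}$ is a formal power series in $1/l$, whose constant term is $e^{ik\theta_j}$ times a nonzero number independent of $k$.

Give the rational vector space $\mathbb R/\pi\mathbb Q$ a total order compatible with addition. In each model select the critical point whose value has the largest class. It is unique by (ii). The sum of the two selected values then differs, modulo $2\pi$, from every other sum $y_j+\tilde y_{j'}$.

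A finite sum $\sum_\omega c_\omega e^{il\omega}$ with distinct frequencies modulo $2\pi$ tends to zero only if all $c_\omega$ vanish. Applying this to (8), one power of $l$ at a time, gives the formal identity
$$\lambda_kS_k/S_0=\tilde\lambda_k\tilde S_k/\tilde S_0$$
at the selected points. Rotate these points to $0$. The constant terms give $\tilde\lambda_k=\lambda_k$ for all $k$. As in the proof of Result 2, the normalized stationary phase series of $e_1,\dots,e_4$ then agree in the two models.

These series are the formal Laplace expansions of (3) with $t=il$ and $U=m(0)-m=\theta^2/b+\cdots$, where $b$ may now have either sign. The leading term for $e_2$ gives $\tilde b=b$. Put $\theta=\tau z$ with $\tau^2=b/(2t)$. The series are obtained by integrating term by term against the standard normal density multiplied by
$$\exp\Big\{\sum_{N\ge1}\tau^N(a_Nz^{N+2}+a_N'z^N)\Big\},$$
and normalizing. Here $a_N$ is $-b/2$ times the Taylor coefficient of order $N+2$ of $U$, and $a'_N$ is the Taylor coefficient of order $N$ of $\log f$.

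Suppose that $N$ is the first order at which the two exponents differ, and let $Q$ be the difference at that order. The coefficient of $\tau^{j+N}$ in the difference of the series for $e_j$ is $\mathsf{Cov}[Z^j,Q(Z)]$. It vanishes for $j=1,\dots,4$, contradicting Lemma 4. So all these Taylor coefficients agree, and analyticity completes the proof. □

**Proof of Result 4.** We use two classical facts about the heat equation on the circle. Convolution with a wrapped normal density does not increase the number of sign changes (Pólya 1933). A zero of multiplicity $j$ at a positive time splits into $j$ simple zeros at slightly earlier times (see Angenent 1988).

For a partition into $2p+1$ arcs $J_i$, put $\pi_i(\theta)=\mathsf P(\theta+\varepsilon\in J_i)$. A nonzero step function on these arcs has at most $2p$ sign changes around the circle. By the two facts, its convolution with the error density has at most $2p$ zeros, counted with multiplicity. So the $\pi_i$ span a Chebyshev space of order $p$.

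Now merge adjacent arcs until $2p+1$ remain, with $p=2$ in the analytic case. Lemma 1 gives $\pi_i(\theta^*)=\tilde\pi_i(\tilde\theta^*)$ for every $i$. Thus the difference of the densities of $\theta^*+\varepsilon$ and $\tilde\theta^*+\tilde\varepsilon$ integrates to zero on each of at least five arcs. Being analytic, it either vanishes or changes sign in every arc.

Suppose that $\varepsilon$ has the smaller variance. The difference is then the convolution of the density of $\varepsilon$ with $\delta_{\theta^*}$ minus a wrapped normal law, the latter possibly degenerate. Approximating point masses by narrow uniform densities shows that it has at most two sign changes. So it vanishes, and the peaks and the error laws agree.

By Lemma 1, the tilted means now agree on the span of the $\pi_i$. We conclude from Lemmas 2 and 3, as in the proof of Result 2. If $q\le2p-1$, refine the partition to $2p-1$ arcs and apply Result 1(i). □

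**Proof of Result 5.** The discrepancy between the empirical and true laws has mean square at most $C/n$. By the triangle inequality, so does the discrepancy between the fitted and true models. It therefore suffices to prove the following statements about two models in $\mathcal M$, with $\rho_p$ referring to the first.

(a) Along any sequence with $D/\rho_p\to0$, we have $\|m-\tilde m\|_\infty+\|f-\tilde f\|_\infty\to0$.

(b) In case (ii), $|\beta-\tilde\beta|\le CD/\rho_2$.

Part (i) follows from (a) and Markov's inequality, and part (ii) follows from (b).

(a) Put $A_k=\tilde\lambda_k/\lambda_k$. With $M_k$ evaluated at $is$,
$$\|\varphi M_k-A_k\tilde\varphi\tilde M_k\|_{L^2[-1,1]}\le D/\rho_p,\qquad0\le k\le p. \tag{9}$$
Pass to a subsequence along which both pairs converge in $\mathcal K$ and both laws of $\zeta$ converge weakly. The limit of $\tilde M_k$ is a nonzero entire function, because the tilted mean of $e^{ik\theta}$ tends to a number of modulus one. Hence $\|\tilde\varphi\tilde M_k\|_{L^2}$ stays away from zero. So the $A_k$ are bounded, and we may assume that they converge.

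Lemma 1, applied to the limits, gives $e^{ik\theta^*}=A_ke^{ik\tilde\theta^*}$. Since $A_1\ge0$, the limiting peaks coincide and every $A_k$ tends to $1$. By Lemma 2 with analyticity, or by Lemma 3, the limits satisfy $\tilde f=f$ and $\tilde m=m+\text{constant}$. The term of $D$ containing the means shows that the constant is zero.

(b) Suppose that $D/\rho_2=o(|\beta-\tilde\beta|)$ along a sequence. By (a), we may assume that $\beta$ and $\tilde\beta$ have a common limit, that $A_k\to1$, and that $\varphi$ converges. Let $r=|\tilde\beta-\beta|+|A_1-1|+|A_2-1|$. Along a subsequence,
$$r^{-1}(\tilde\beta-\beta,\;A_1-1,\;A_2-1)\to(\dot\beta,\dot A_1,\dot A_2)\ne0,$$
with $\dot A_1$ real. Dots will denote derivatives in the direction $\dot\beta$ at the limit, whose peak we place at $0$.

By (9), $\varphi\,(M_k\tilde M_0-A_k\tilde M_kM_0)=o(r)$ in $L^2$. Divide by $r$, pass to the limit, and continue analytically to real arguments. With $\mathsf{Cov}_t$ denoting covariance under the tilted law, we get
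$$\dot A_k\langle e^{ik\theta}\rangle_t+\mathsf{Cov}_t[e^{ik\theta},\,t\dot m+\dot f/f]=0,\qquad k=1,2,\quad t>0 .$$
Put $\theta=\tau z$ with $\tau^2=b/(2t)$. Under the tilted law, $z$ tends to a standard normal variable as $t\to\infty$, with convergence of all moments. Hence $\dot A_k=-ikb\,\dot m'(0)/2$. As $\dot A_1$ is real, $\dot m'(0)=0$ and $\dot A_1=\dot A_2=0$. Therefore
$$\mathsf{Cov}_t[e_j,\,t\dot m+\dot f/f]=0,\qquad j=1,\dots,4.$$

Apart from terms not involving $z$, the Taylor expansion of $t\dot m+\dot f/f$ is $\sum_{N\ge0}\tau^NQ_N(z)$, where each $Q_N$ has the form in Lemma 4. Suppose that $Q_N$ is the first nonzero term. Dividing the last display by $\tau^{j+N}$ and letting $t\to\infty$ contradicts that lemma.

By analyticity, $\dot m$ and $\dot f/f$ are therefore constant. Normalization gives $\dot f=0$, and the term of $D$ containing the means gives $\dot m=0$. The differential is injective, so $\dot\beta=0$. This contradicts $(\dot\beta,\dot A_1,\dot A_2)\ne0$. □

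**Proof of Result 6.** For $\mathcal K_p$, use Result 1(i) with the trigonometric polynomials of degree less than $p$. For $\mathcal K_{\mathcal A}$, use Result 1(iii) with $k=1$, noting that $h$ tends to the identity on every fixed strip as $\gamma\to0$. In both cases we can fix $\gamma\ne0$ with $(m_\gamma,f_\gamma)\in\mathcal K$. Put $\delta_0=\|m_\gamma-m_0\|_\infty/3$.

Observing $V=m(\Theta)$ in place of $Y$ can only increase the Kullback–Leibler divergence between the two models. The law of $V$ is the same in both. Given $V$, the density of $\Phi$ is
$$\frac1{2\pi}\sum_{k\in\mathbb Z}\lambda_k\psi_k(V)e^{-ik\phi}\ \ge\ \frac1{4\pi},\qquad\psi_k(V)=\mathsf E[e^{ik\Theta}\mid V].$$
The functions $\psi_k$ agree in the two models for $|k|<p$, and differ by at most $2$ otherwise. By Parseval's identity, the conditional $\chi^2$ divergence is at most $16\sum_{k\ge p}|\lambda_k|^2$.

The Kullback–Leibler divergence $\mathrm{KL}$ for $n$ observations is thus at most $16n\sum_{k\ge p}|\lambda_k|^2$. Every test between two laws has maximal error probability at least $e^{-\mathrm{KL}}/4$ (Tsybakov 2009, Theorem 2.2). The balls of radius $\delta_0$ around $m_0$ and $m_\gamma$ are disjoint, so the result follows. □
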